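# The Exact Order of the Convergence Rate of Inexact Alternating Direction Methods for a Class of Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three inexact alternating direction methods of He, Zheng and Vong for complementarity problems with a symmetric positive definite matrix and a diagonal, nondecreasing, Lipschitz nonlinearity. For every matrix and all parameters in the exact convergence region, we prove a global linear rate and a worst-case lower bound of the same order, with absolute constants. The iteration count is governed by the largest of three generalised eigenvalues, so the costs of the inner and outer iterations add instead of multiplying. For the five-point Laplacian with mesh size $h$, one suitably tuned SSOR sweep per step gives $O(h^{-1})$ steps per digit of accuracy. Exact linear solves cannot improve this worst-case order.

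**AMS subject classifications:** 90C33, 65F10, 65K15

**Key words:** Inexact alternating direction method, nonlinear complementarity problem, symmetric successive overrelaxation, linear convergence, iteration complexity.

## 1. Introduction

Discretised obstacle and free boundary problems often lead to nonlinear complementarity problems (NCPs) for a map $Au+\phi(u)$, where $A$ is sparse and symmetric positive definite and $\phi$ acts componentwise [7]. Available solvers include modulus-based splittings [13], multigrid methods [9] and alternating direction methods (ADMs) [11, 24, 25].

He, Zheng and Vong [12] introduced three ADMs that evaluate $\phi$ explicitly. DADM solves one linear system per step, while SADM and MSADM replace the solve by one symmetric successive overrelaxation (SSOR) sweep. Theorems 3.1–3.3 of [12] prove convergence when $0\le\phi_i'\le d$ and $A-dI$ is positive definite. They give no rate, and the parameters in [12] are found by experiment.

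These methods are instances of the majorised proximal ADM of Li, Sun and Toh [16], and are closely related to the primal-dual method of Condat [4] and Vũ [21]. In the notation of Section 2, the sharpest general results known to us are as follows.

Zhang, Wu and Zhang [26] prove convergence when $2N\succeq B+2R$, with a linear rate that depends on an error bound modulus. For affine $\phi$, the sharp condition $2N\succ B+\frac32R$ follows from Ma, Cai, Jiang and Han [18]; see [10, 17] for the underlying constant $3/4$. When the subproblems are solved exactly, the optimal iteration count has order $\sqrt\kappa$, where $\kappa$ is the condition number [8, 20]. Bredies and Sun [3] show that a fixed number of preconditioned inner steps suffices for convergence. Deng and Yin [5] and Dirren et al. [6] obtain explicit linear rates in the presence of proximal terms by proving a contraction at every step.

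For affine $\phi$ and a frozen active set, the rate is an eigenvalue question, as for inexact Uzawa methods [2]. We know of no result that gives the order of the global rate for a general preconditioner when the active set may change. Our contributions are the following.

- Theorem 3.1 proves that a natural squared error satisfies $V_k\le 9e^{-k/(30K)}V_0$ whenever $2N\succ B+\frac32R$. Here $K$ is the largest of three explicit generalised eigenvalues. The hypothesis is weaker than that of [12], and holds for every Lipschitz constant once the penalty is large enough.
- Theorem 3.2 shows that the hypothesis is necessary for convergence on the whole class of nonlinearities. It also shows that the order $K$ is attained for each individual matrix and each parameter choice.
- Theorem 4.1 gives parameters of optimal order. For matrices with constant diagonal that satisfy Young's SSOR condition, one sweep achieves the same order as an exact solve. For the five-point Laplacian this order is $h^{-1}$, whereas a one-step contraction of $V_k$ can give no better than $h^{-4/3}$ (Proposition 4.1).

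The main step is to test the multiplier equation against a moving average of earlier multipliers. This idea comes from the multipliers of Zames and Falb [23], which Lessard, Recht and Packard [15] brought into optimisation. The estimates needed here, which hold uniformly in the matrices, are proved directly.

Section 2 writes the methods in a common form. Section 3 proves the upper and lower bounds. Section 4 treats parameters and examples, and Section 5 concludes.

## 2. Inexact ADMs

We write $\|v\|_M^2=v^TMv$ and use $\preceq$ for the semidefinite order. Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite. The problem is to find $u$ such that

$$
u\ge0,\qquad F(u):=Au+\phi(u)\ge0,\qquad u^TF(u)=0. \tag{2.1}
$$

Given $d_1,\dots,d_n\ge0$, let $\mathcal F$ be the class of maps $\phi(u)=(\phi_1(u_1),\dots,\phi_n(u_n))^T$ with

$$
0\le\frac{\phi_i(s)-\phi_i(t)}{s-t}\le d_i\qquad(s\ne t).
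$$

Put $B=A+\operatorname{diag}(d_1,\dots,d_n)$. For $\phi\in\mathcal F$, the map $F$ is the gradient of a strongly convex function $S$. Hence (2.1) has a unique solution $u^*$, and we set $y^*=F(u^*)$.

The methods of [12] use a penalty $\beta>0$, a positive diagonal matrix $\Lambda$ and a multiplier $\lambda$. Put

$$
R=\beta\Lambda^2,\qquad y=\Lambda\lambda,\qquad \tilde A=A+R.
$$

Each method first solves $\tilde Au=y^{(k)}+Rw^{(k)}-\phi(u^{(k)})$, exactly or approximately, starting from $u^{(k)}$. It then updates $w$ and $y$. All of them have the following form.

**Algorithm 2.1** (Inexact ADM with preconditioner $N$). Choose any $u^{(0)},w^{(0)},y^{(0)}\in\mathbb R^n$. For $k=0,1,\dots$, compute

$$
\begin{aligned}
u^{(k+1)}&=u^{(k)}+N^{-1}\big[y^{(k)}+R(w^{(k)}-u^{(k)})-F(u^{(k)})\big],\\
w^{(k+1)}&=\big(u^{(k+1)}-R^{-1}y^{(k)}\big)_+,\\
y^{(k+1)}&=y^{(k)}+R\big(w^{(k+1)}-u^{(k+1)}\big).
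\end{aligned}
$$

**DADM** is the case $N=\tilde A$. For the other methods, note that two successive residual corrections with matrices $E_1$ and $E_2$ amount to one correction with $N=E_1(E_1+E_2-\tilde A)^{-1}E_2$.

Write $A=D-L-L^T$, with $D$ diagonal and $L$ strictly lower triangular, and let $0<\alpha<2$. The SSOR methods use $E_1=E$ and $E_2=E^T$. With $Z=E+E^T-\tilde A$, they are:

- **SADM:** $E=D/\alpha+R-L$ and $Z=(2/\alpha-1)D+R$.
- **MSADM:** $E=(D+R)/\alpha-L$ and $Z=(2/\alpha-1)(D+R)$.

In both cases $Z\succ0$ and

$$
N=EZ^{-1}E^T=\tilde A+(E-Z)Z^{-1}(E-Z)^T. \tag{2.2}
$$

The method **IADM** of [11] uses $R=\rho I$, a splitting $A=A_1+A_2$, and $E_i=A_i+\rho I$. This gives $N=\tilde A+A_1A_2/\rho$. We include IADM when $A_1$ and $A_2$ are commuting symmetric positive semidefinite matrices.

All four methods therefore satisfy

$$
N=N^T\succeq A+R, \tag{2.3}
$$

which is assumed from now on.

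## 3. Convergence

Define

$$
\Gamma=2N-B-\tfrac32R.
$$

When $\Gamma\succ0$, put

$$
K_1=\lambda_{\max}(A^{-1}N),\quad K_2=\lambda_{\max}(R^{-1}B),\quad K_3=\lambda_{\max}(\Gamma^{-1}N),\quad K=\max\{K_1,K_2,K_3\}.
$$

These numbers measure, in turn, the quality of the preconditioner, the speed of the multiplier update, and the proximity to instability. We measure the error by

$$
V_k=\|u^{(k)}-u^*\|_{N-R}^2+\|y^{(k)}-y^*\|_{R^{-1}}^2+\|w^{(k)}-u^*\|_R^2+\tfrac12\|w^{(k)}-u^{(k)}\|_R^2 .
$$

We shall repeatedly use the inequality

$$
\|v\pm v'\|^2\le3\big(\|v\|^2+\tfrac12\|v'\|^2\big). \tag{3.1}
$$

In particular, it gives $\|u^{(k)}-u^*\|_N^2\le3V_k$.

**Theorem 3.1.** *Let $\phi\in\mathcal F$, let (2.3) hold and let $\Gamma\succ0$. Then, for every starting point, Algorithm 2.1 satisfies*

$$
V_k\le 9\exp\Big(-\frac{k}{30K}\Big)V_0,\qquad k\ge0 .
$$

*Proof.* Replace $u,w,y$ by $R^{1/2}u,R^{1/2}w,R^{-1/2}y$, and each matrix $M\in\{A,B,N,R\}$ by $R^{-1/2}MR^{-1/2}$. This preserves the form of the problem and of the algorithm, as well as $V_k$ and $K$. We may thus assume $R=I$. Then

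$$
K>1,\qquad I\preceq N\preceq K_1B\preceq K^2I,\qquad B\preceq2N. \tag{3.2}
$$

**Step 1. Error equations.** Set

$$
x_k=u^{(k)}-u^*,\quad \omega_k=w^{(k)}-u^*,\quad \eta_k=y^{(k)}-y^*,\quad g_k=F(u^{(k)})-y^*,
$$

and

$$
\begin{gathered}
\nu_k=\omega_k-x_k,\qquad \delta_k=x_{k+1}-x_k,\qquad m_k=\tfrac12(x_k+x_{k+1}),\\
t_k=\nu_k-\tfrac12\delta_k,\qquad q_k=g_k+\tfrac12B\delta_k .
\end{gathered}
$$

For $k\ge0$ the algorithm gives

$$
N\delta_k+g_k=\eta_k+\nu_k,\qquad \eta_{k+1}-\eta_k=\nu_{k+1}. \tag{3.3}
$$

Let $C=N-\frac12B-\frac12I=\frac12\Gamma+\frac14I$. Then $0\prec C\preceq N$, and the first equation in (3.3) becomes

$$
\eta_k=C\delta_k+q_k-t_k. \tag{3.4}
$$

Since $y^{(k+1)}=(y^{(k)}-u^{(k+1)})_+$, the vectors $w^{(k)}$ and $y^{(k)}$ are nonnegative and orthogonal for $k\ge1$. Hence, for $i,j,k\ge1$,

$$
\begin{aligned}
c_k:=-\langle\omega_k,\eta_k\rangle&=\langle w^{(k)},y^*\rangle+\langle u^*,y^{(k)}\rangle\ge0,\\
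-\langle\omega_i,\eta_j\rangle&\le\langle w^{(i)},y^*\rangle+\langle u^*,y^{(j)}\rangle .
\end{aligned}\tag{3.5}
$$

**Step 2. A convexity inequality.** Let $f(v)=S(u^*+v)-S(u^*)-\langle y^*,v\rangle$. Then $g_k=\nabla f(x_k)$ and $f(v)\ge\frac12\|v\|_A^2$. Moreover, $\nabla f(v)=H(v)v$ for a symmetric matrix $H(v)$ with $A\preceq H(v)\preceq B$.

Both $f$ and $\frac12\|\cdot\|_B^2-f$ are convex. The standard inequalities for smooth convex functions [19, Theorem 2.1.5], taken in the norm $\|\cdot\|_B$, give

$$
\begin{aligned}
f(v)&\ge f(x_k)+\langle g_k,v-x_k\rangle+\tfrac12\|g_k-\nabla f(v)\|_{B^{-1}}^2,\\
f(m_k)&\le f(x_k)+\tfrac12\langle g_k,\delta_k\rangle+\tfrac18\|\delta_k\|_B^2 .
\end{aligned}
$$

Subtract the second line from the first, and add

$$
p_k:=\langle g_k,x_{k+1}\rangle+\tfrac14\|\delta_k\|_B^2
$$

to both sides. Completing the square yields, for every $v$,

$$
\langle g_k,v\rangle+\tfrac12\langle\nabla f(v),\delta_k\rangle+\tfrac12\|q_k-\nabla f(v)\|_{B^{-1}}^2\le p_k-f(m_k)+f(v). \tag{3.6}
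$$

The choice $v=0$ gives

$$
2p_k\ge\|m_k\|_A^2+\|q_k\|_{B^{-1}}^2. \tag{3.7}
$$

**Step 3. Energy decrease.** Put $Q=N-I$ and

$$
s_k=\nu_k-\delta_k=\nu_{k+1}-(\omega_{k+1}-\omega_k).
$$

By (3.3),

$$
Q\delta_k+g_k=\eta_{k+1}-(\omega_{k+1}-\omega_k).
$$

Take the inner product with $2x_{k+1}=2(\omega_{k+1}-\nu_{k+1})$. For $\hat V_k=V_k-\frac12\|\nu_k\|^2$, this gives

$$
\hat V_k-\hat V_{k+1}=\|\delta_k\|_Q^2+\|s_k\|^2+2\langle g_k,x_{k+1}\rangle+2c_{k+1}.
$$

Now use $\frac12\|s_k\|^2+\frac12\|\nu_k\|^2=\|t_k\|^2+\frac14\|\delta_k\|^2$ and $Q+\frac14I=\frac12(\Gamma+B)$. For $k\ge0$ we obtain

$$
V_k-V_{k+1}=\Delta_k+\tfrac12\big(\|s_k\|^2-\|\nu_{k+1}\|^2\big), \tag{3.8}
$$

where

$$
\Delta_k=\tfrac12\|\delta_k\|_\Gamma^2+2p_k+\|t_k\|^2+2c_{k+1}\ge0 .
$$

For $k\ge1$, complementarity gives

$$
\langle\nu_{k+1},\omega_{k+1}-\omega_k\rangle=\langle y^{(k+1)}-y^{(k)},w^{(k+1)}-w^{(k)}\rangle\le0 .
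$$

Thus $\|s_k\|\ge\|\nu_{k+1}\|$, and so $V_k-V_{k+1}\ge\Delta_k$. For $k=0$, (3.8) gives $\hat V_1\le V_0$. Also $\frac12\|\nu_1\|^2\le\|\eta_1\|^2+\|\eta_0\|^2\le2V_0$. Therefore

$$
V_1\le3V_0,\qquad V_{k+1}\le V_k\quad(k\ge1). \tag{3.9}
$$

For sequences indexed by $k\ge1$, write

$$
[\xi,\xi']=\sum_{k\ge1}\langle\xi_k,\xi'_k\rangle,\qquad |\xi|^2=[\xi,\xi],\qquad |\xi|_N^2=[\xi,N\xi].
$$

Put $\sigma^2=KV_1$. Since $\sum_{k\ge1}\Delta_k\le V_1$, inequality (3.7) and the definition of $K$ imply

$$
\tfrac12|\delta|_N^2+|m|_N^2+|q|^2+|t|^2\le\sigma^2,\qquad \sum_{k\ge1}(p_k+c_{k+1})\le\tfrac12V_1. \tag{3.10}
$$

We have $x_k=m_k-\frac12\delta_k$, $\omega_k=m_k+t_k$ and $\nu_k=t_k+\frac12\delta_k$. Together with (3.4), these show that all the error sequences are square summable, which justifies the summations below. They also give

$$
|x|_N^2\le\tfrac32\big(|m|_N^2+\tfrac12|\delta|_N^2\big)\le\tfrac32\sigma^2 \tag{3.11}
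$$

and

$$
\sum_{k\ge1}V_k\le|\eta|^2+2|m|_N^2+\tfrac12|\delta|_N^2+3|t|^2\le|\eta|^2+3\sigma^2. \tag{3.12}
$$

It remains to bound $|\eta|$. A direct use of (3.4) would lose a factor $\lambda_{\max}(N)^{1/2}$. We avoid this loss by averaging.

**Step 4. Moving averages.** Let $\varepsilon=1/(2K)$ and $\theta=1-\varepsilon\ge\frac12$, so that $V_1=2\varepsilon\sigma^2$. For a square summable sequence $\xi$, define

$$
\bar\xi_0=0,\qquad \bar\xi_k=\theta\bar\xi_{k-1}+\varepsilon\xi_k=\sum_{j=1}^k\varepsilon\theta^{k-j}\xi_j .
$$

The nonnegative weights $\varepsilon\theta^{k-j}$ sum to at most $1$ over $j$, and to exactly $1$ over $k\ge j$. In particular, $|\bar\xi|\le|\xi|$. We need two further properties.

First, sum the inequality $\|\bar\xi_k\|^2-\|\bar\xi_{k-1}\|^2\ge2\varepsilon\langle\xi_k-\bar\xi_{k-1},\bar\xi_{k-1}\rangle$ over $k\ge1$. This gives

$$
\sum_{k\ge1}\langle\xi_k,\bar\xi_{k-1}\rangle\le|\bar\xi|^2. \tag{3.13}
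$$

Second, take any vector $\xi_0$ and let $\xi'_k=\xi_k-\xi_{k-1}$. Then

$$
|\overline{\xi'}|^2\le\varepsilon\|\xi_0\|^2+2\varepsilon^2|\xi|^2. \tag{3.14}
$$

To see this, put $\tilde\xi_k=\bar\xi_k+\theta^k\xi_0$. By induction, $\overline{\xi'}_k=\tilde\xi_k-\tilde\xi_{k-1}=\varepsilon(\xi_k-\tilde\xi_{k-1})$. Hence

$$
\|\tilde\xi_k\|^2=\theta\|\tilde\xi_{k-1}\|^2+\varepsilon\|\xi_k\|^2-\frac\theta\varepsilon\|\overline{\xi'}_k\|^2,
$$

and summation proves (3.14). The same proof works in the norm $\|\cdot\|_N$.

By (3.1), $\|x_1\|_N^2\le3V_1$ and $\|\eta_0\|^2=\|\eta_1-\nu_1\|^2\le3V_1$. Apply (3.14) three times: to $\xi_k=x_{k+1}$, to $\xi_k=\eta_k$, and to $\xi_k=\eta_k$ with $\xi_0$ replaced by $0$. Using (3.11), we get

$$
\begin{gathered}
|\bar\delta|_N\le3\varepsilon\sigma,\qquad |\bar\nu|^2\le\varepsilon^2\big(6\sigma^2+2|\eta|^2\big),\\
\sum_{k\ge1}\|\bar\eta_k-\bar\eta_{k-1}\|^2\le2\varepsilon^2|\eta|^2.
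\end{gathered}\tag{3.15}
$$

By (3.2) and $0\prec C\preceq N$, we have $\|Cv\|\le K\|v\|_N$ for all $v$. Averaging (3.4) and using (3.10) therefore gives

$$
|\bar\eta|\le K|\bar\delta|_N+|q|+|t|\le\big(\tfrac32+\sqrt2\big)\sigma\le3\sigma. \tag{3.16}
$$

**Step 5. The multiplier error.** Summation by parts and (3.13) yield

$$
-\sum_{k\ge1}\langle\nu_{k+1},\bar\eta_k\rangle=\sum_{k\ge1}\langle\eta_k,\bar\eta_k-\bar\eta_{k-1}\rangle\ge\varepsilon|\eta|^2-\varepsilon|\bar\eta|^2 .
$$

Insert $-\nu_{k+1}=-\omega_{k+1}+m_k+\frac12\delta_k$, and use $\bar\eta=\bar g+N\bar\delta-\bar\nu$ from (3.3). Then

$$
\varepsilon|\eta|^2\le\varepsilon|\bar\eta|^2+I_1+I_2+I_3, \tag{3.17}
$$

where

$$
I_1=-\sum_{k\ge1}\langle\omega_{k+1},\bar\eta_k\rangle,\qquad I_2=[m,\bar g+N\bar\delta],\qquad I_3=-[m,\bar\nu]+\tfrac12[\delta,\bar\eta].
$$

For $I_1$, apply the inequality in (3.5) with $i=k+1$ and sum with the weights $\varepsilon\theta^{k-j}$. Since $c_1\le\frac12V_1$,

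$$
I_1\le\sum_{k\ge1}c_k\le\tfrac12V_1+\sum_{k\ge1}c_{k+1}.
$$

For $I_2$, apply (3.6) at index $j$ with $v=m_k$, drop the square, and sum with the same weights. Since $f\ge0$,

$$
[m,\bar g]+\tfrac12\sum_{k\ge1}\langle\nabla f(m_k),\bar\delta_k\rangle\le\sum_{j\ge1}\big(p_j-f(m_j)\big)+\sum_{k\ge1}f(m_k)=\sum_{k\ge1}p_k .
$$

By (3.2), $0\preceq N-\frac12H(m_k)\preceq N$. Consequently,

$$
I_2\le\sum_{k\ge1}p_k+\sum_{k\ge1}\big\langle\big(N-\tfrac12H(m_k)\big)m_k,\bar\delta_k\big\rangle\le\sum_{k\ge1}p_k+|m|_N|\bar\delta|_N .
$$

With (3.10) and (3.15), these bounds give

$$
I_1+I_2\le V_1+3\varepsilon\sigma^2=5\varepsilon\sigma^2 .
$$

For $I_3$, summation by parts gives $[\delta,\bar\eta]=-\sum_{k\ge1}\langle x_k,\bar\eta_k-\bar\eta_{k-1}\rangle$. By (3.10), (3.11), (3.15) and Young's inequality,

$$
\begin{aligned}
\frac{I_3}{\varepsilon}&\le\sigma\sqrt{6\sigma^2+2|\eta|^2}+\frac{\sqrt3}2\sigma|\eta|\\
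&\le\Big(\frac{35}8\sigma^2+\frac18|\eta|^2\Big)+\Big(\frac32\sigma^2+\frac18|\eta|^2\Big)\le6\sigma^2+\frac14|\eta|^2 .
\end{aligned}
$$

Substituting these estimates and (3.16) into (3.17) gives $\frac34|\eta|^2\le(9+5+6)\sigma^2$. Thus $|\eta|^2\le27\sigma^2$, and (3.12) shows that $\sum_{k\ge1}V_k\le30KV_1$.

**Step 6. Geometric decay.** We finish with a standard argument; cf. [14]. Put $T=30K$. Any iterate can serve as the starting point, so

$$
\Sigma_j:=\sum_{k\ge j}V_k\le TV_j\qquad(j\ge1).
$$

Hence $\Sigma_{j+1}=\Sigma_j-V_j\le e^{-1/T}\Sigma_j$. Let $\ell=\lceil T\rceil$. For $k\ge\ell$, monotonicity gives

$$
\ell V_k\le\Sigma_{k-\ell+1}\le Te^{-(k-\ell)/T}V_1 .
$$

Therefore $V_k\le e^{(\ell-k)/T}V_1$. By (3.9), this also holds for $1\le k<\ell$. Since $e^{\ell/T}\le e^{31/30}<3$ and $V_1\le3V_0$, the theorem follows. ∎

The next theorem shows that neither the hypothesis nor the order of the rate can be improved, whatever the matrices are.

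**Theorem 3.2.** *Fix $A$, $d_1,\dots,d_n$, $R$ and $N$ satisfying (2.3).*

*(a) If $\Gamma\succ0$, there are an affine $\phi\in\mathcal F$, a starting point and a real number $z$ with $|z|\ge1-4/K$ such that $V_k=z^{2k}V_0$ for all $k$, and $V_0>0$.*

*(b) If $\Gamma$ is not positive definite, there are an affine $\phi\in\mathcal F$ and a starting point for which $u^{(k)}$ is nonconstant and has period two.*

*Proof.* We use two families of orbits.

*No active constraints.* Let $u^*>0$ and $\phi\equiv-Au^*$. Choose a small $v\ne0$ with $Nv=K_1Av$. Then

$$
u^{(k)}=w^{(k)}=u^*+(1-1/K_1)^kv,\qquad y^{(k)}=0 \tag{3.18}
$$

is an orbit of Algorithm 2.1.

*All constraints active.* Let $F(u)=Bu+b$ with $b>0$, so that $u^*=0$ and $y^*=b$. Define

$$
G(z)=(1-z)^2N-(1-z)B+(2z-1)R .
$$

Suppose that $-1\le z<1$ and $G(z)v=0$ for a small $v\ne0$. Substitution shows that

$$
u^{(k)}=z^kv,\qquad w^{(k)}=0,\qquad y^{(k)}=b+\frac{z^{k+1}}{1-z}Rv \tag{3.19}
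$$

is an orbit, with $V_k=z^{2k}V_0$. Note that $G(1)=R$ and $G(-1)=2\Gamma$.

(a) If $K\le4K_1$, use (3.18). Otherwise $K$ equals $K_2$ or $K_3$, and $\tau=2/K$ satisfies $\tau<\frac12$ and $\tau N\preceq\frac12B$.

If $K=K_2$, then

$$
G(1-\tau)=\tau^2N-\tau B+(1-2\tau)R\preceq R-B/K .
$$

The right side is singular, so $G(1-\tau)$ is not positive definite. Since $G(1)\succ0$, the matrix $G(z)$ is singular for some $z\in[1-\tau,1)$.

If $K=K_3$, use $4N-B-2R=\Gamma+2N-\frac12R\succeq\frac32N$ to get

$$
G(-1+\tau)=2\Gamma-\tau(4N-B-2R)+\tau^2N\preceq2(\Gamma-N/K).
$$

The right side is again singular, and $G(-1)\succ0$. Hence $G(z)$ is singular for some $z\in(-1,-1+\tau]$. In both cases (3.19) proves the claim.

(b) Put $B_s=A+s(B-A)$. By (2.3), the matrix $2N-B_s-\frac32R$ is positive definite at $s=0$. It is not positive definite at $s=1$, so it is singular for some $s\in(0,1]$. Apply (3.19) with $B_s$ in place of $B$ and $z=-1$. ∎

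For $K\ge8$, the two theorems place the worst-case number of steps needed to reach $V_k\le\mathrm{tol}\cdot V_0$, where $0<\mathrm{tol}<1$, between

$$
\frac K{16}\ln\frac1{\mathrm{tol}}\qquad\text{and}\qquad\Big\lceil30K\ln\frac9{\mathrm{tol}}\Big\rceil .
$$

**Corollary 3.1.** *Let $d_i=d$ for all $i$. DADM converges for every $\phi\in\mathcal F$ and every starting point if and only if*

$$
A+\tfrac12\beta\Lambda^2-dI\succ0 .
$$

*Under this condition, DADM converges linearly, and so do SADM and MSADM for every $0<\alpha<2$.*

*Proof.* By (2.3), $\Gamma\succeq A+\frac12R-dI$, with equality for DADM. Apply Theorems 3.1 and 3.2. ∎

This contains Theorems 3.1–3.3 of [12]. A local version covers nonlinearities such as $e^u$ and $u^3$.

**Corollary 3.2.** *Let each $\phi_i$ be nondecreasing and locally Lipschitz. Let $R=\rho I$, and fix $0<\alpha<2$ and $(u^{(0)},w^{(0)},y^{(0)})$. Then DADM, SADM and MSADM converge linearly for all sufficiently large $\rho$.*

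*Proof.* By (2.2), $\|N\|=O(\rho)$ as $\rho\to\infty$. Hence there is $r>0$ such that $9V_0\le r^2\rho$ for all $\rho\ge1$. Keep $\phi_i$ unchanged on $[u_i^*-r,u_i^*+r]$ and extend it by constants on both sides. The modified problem has the same $u^*$ and $y^*$, and its nonlinearity has a global Lipschitz constant $d$.

For $\rho\ge\max\{1,2d\}$, Corollary 3.1 applies to the modified problem. By (3.9), its iterates satisfy $\rho\|u^{(k)}-u^*\|^2\le3V_k\le9V_0\le r^2\rho$. They therefore coincide with the iterates for the original problem. ∎

## 4. Parameters and Examples

In this section $R=\rho I$, which corresponds to $\Lambda=\mu I$ and $\rho=\beta\mu^2$ in [12]. We take $d_i=d$ and put

$$
a=\lambda_{\min}(A),\qquad \kappa=\lambda_{\max}(A)/a .
$$

For the SSOR methods we assume $D=\gamma I$. This can always be arranged by a diagonal scaling of (2.1). The bounds then refer to the scaled problem.

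**Theorem 4.1.** *(a) For every $\rho>0$ and every $N$ satisfying (2.3) and $\Gamma\succ0$,*

$$
K\ge\max\Big\{\sqrt\kappa,\ \frac d{2a}\Big\}.
$$

*(b) Let $\rho=\max\{\sqrt{a\chi},\,4d\}$, with $\chi$ as below. Then $\Gamma\succ0$ and*

$$
K\le4\max\Big\{\sqrt{\frac\chi a},\ \frac{4d}a\Big\}
$$

*in each of the following cases:*

- *DADM, or IADM with commuting semidefinite parts, where $\chi\ge\lambda_{\max}(A)$;*
- *SADM with $\alpha=\dfrac{2\gamma}{\gamma+\rho}$, or MSADM with $\alpha=\dfrac{2(\gamma+\rho)}{\gamma+3\rho}$, where $D=\gamma I$ and $(D-2L)(D-2L)^T\preceq\chi A$.*

*(c) If $D=\gamma I$ and $\|L\|\le\gamma/2$, the SSOR methods admit $\chi=2\gamma\le2\lambda_{\max}(A)$. Their smallest value of $K$ then has order $\sqrt\kappa+d/a$, the same as for DADM.*

The condition $\|L\|\le\gamma/2$ is Young's classical condition for SSOR; see [1, 22].

*Proof.* (a) We have $K_1\ge\rho/a$ and $K_2\ge\lambda_{\max}(A)/\rho$, so $K^2\ge\kappa$. Also $2N\succ B\succeq dI$, so $K_1\ge d/(2a)$.

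(b) Put $P=D-2L$, so that $P+P^T=2A$. For the SSOR methods,

$$
v^TAv=v^TP^Tv\le\sqrt\chi\,\|v\|\,\|v\|_A,
$$

so $\chi\ge\lambda_{\max}(A)$ in all cases. The stated values of $\alpha$ give $Z=2\rho I$ and $E-Z=\frac12(P-\rho I)$. By (2.2),

$$
N-\tilde A=\frac1{8\rho}\big(PP^T-2\rho A+\rho^2I\big)\preceq\frac\chi{8\rho}A+\frac\rho8I .
$$

For IADM, $N-\tilde A=A_1A_2/\rho\preceq A^2/(4\rho)$. Thus every case satisfies

$$
N\preceq\Big(1+\frac\chi{4\rho}\Big)A+\frac98\rho I .
$$

Let $T=\rho/a$. Then $T\ge1$ and $\chi/\rho\le T$, which gives $K_1\le1+\frac{11}8T$ and $K_2\le T+\frac14$. Finally,

$$
B+\tfrac32R\preceq A+\tfrac74\rho I\preceq\tfrac74N .
$$

Hence $\Gamma\succeq\frac14N$ and $K_3\le4$. Therefore $K\le4T$.

(c) We have $PP^T=2\gamma A-\gamma^2I+4LL^T\preceq2\gamma A$. Combine (a) and (b). ∎

The SSOR estimate cannot be obtained from a contraction of $V_k$ at every step.

**Proposition 4.1.** *Let $D=\gamma I$. For SADM or MSADM, with any $\rho>0$ and $0<\alpha<2$, there are a constant $\phi$ and a starting point such that*

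$$
\sqrt{V_1/V_0}\ge1-2(a/\gamma)^{2/3}.
$$

*Proof.* Put $M=\lambda_{\max}(N)/\rho$. The orbit (3.18) has $\sqrt{V_1/V_0}=1-1/K_1$.

Next take $\phi\equiv b>0$, $u^{(0)}=w^{(0)}=0$ and $y^{(0)}=b+v$, where $v$ is a small eigenvector of $N$ for its largest eigenvalue. Then $y^{(1)}-b=(1-1/M)v$, so $\sqrt{V_1/V_0}\ge1-1/M$. It thus suffices to show that $\max\{K_1,M\}\ge\frac12(\gamma/a)^{2/3}$.

Write $Z=\zeta I$ and $J=\frac12(D+R)-L$. Since $E=\frac12Z+J$ and $J+J^T=\tilde A$,

$$
N=\tfrac14\zeta I+\tfrac12\tilde A+\zeta^{-1}JJ^T. \tag{4.1}
$$

Hence

$$
K_1\ge\frac{\zeta/4+\rho/2}a\ge\frac{\sqrt{\zeta\rho/2}}a,\qquad M\ge\frac{\gamma^2}{4\zeta\rho}.
$$

It follows that $K_1^2M\ge\gamma^2/(8a^2)$, which proves the claim. ∎

We now apply the results to two test problems from [12]. No new computations are reported.

**Example 4.1** (cf. [12, Example 4.2]). Let $A$ be the five-point Dirichlet Laplacian on the unit square, with mesh size $h$ and lexicographic ordering. Then

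$$
\gamma=4h^{-2},\qquad \|L\|\le\gamma/2,\qquad a=8h^{-2}\sin^2\frac{\pi h}2,\qquad \kappa=\cot^2\frac{\pi h}2 .
$$

The hypothesis of [12] requires $d<a<2\pi^2$. Here we allow any $d\le2/h$. Taking $\chi=8h^{-2}$ in Theorem 4.1 gives

$$
\rho=8h^{-2}\sin\frac{\pi h}2,\qquad\text{and for SADM}\quad \alpha=\frac2{1+2\sin(\pi h/2)} .
$$

The latter is Young's parameter for the unconstrained linear problem. With the parameters of Theorem 4.1, all four methods satisfy $K\le4/h$, so that

$$
V_k\le9e^{-kh/120}V_0 .
$$

This holds for every $\phi\in\mathcal F$ and every starting point, regardless of the contact set and without strict complementarity. SADM and MSADM thus need $O(n^{3/2})$ operations per digit of accuracy.

No choice of $\rho$ and $N$ gives $K<\cot(\pi h/2)$, so the order $h^{-1}$ is optimal. By Proposition 4.1, a one-step contraction of $V_k$ could prove at best $O(h^{-4/3})$ steps per digit for the SSOR methods. If $\alpha$ is held fixed as $h\to0$, then (4.1) gives $K\ge(2/\alpha-1)\gamma/(4a)$, which has order $h^{-2}$.

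For $h=2^{-7},2^{-8},2^{-9}$, Table 4 of [12] reports 636, 1329 and 2776 SSOR-based iterations. These counts are consistent with the order $h^{-1}$. The three DADM steps reported there do not conflict with our lower bound, which concerns the worst problem in $\mathcal F$.

**Example 4.2** (cf. [12, Example 4.1]). Let $A$ be the unscaled five-point matrix, and let $\phi_i(s)=\arctan s+b_i$. The matrix $A-I$ is indefinite on fine grids, so the convergence observed in [12] is not covered by the theorems there. Since $d=1$, Corollary 3.1 proves global linear convergence of DADM, SADM and MSADM for all $\beta\mu^2\ge2$ and $0<\alpha<2$.

## 5. Conclusions

For symmetric positive definite NCPs with diagonal, nondecreasing, Lipschitz nonlinearities, we have determined when the inexact ADMs of [12] converge on the whole class, and the order of their worst-case rate. The iteration count is governed by $K=\max\{K_1,K_2,K_3\}$, although the number $\lambda_{\max}(R^{-1}N)$ that limits one-step estimates can be as large as $K_1K_2$. Under Young's condition, a single SSOR sweep is therefore as effective as an exact solve, up to an absolute factor.

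The constants $4$ and $30$ have not been optimised. The optimality statements concern Algorithm 2.1, and solvers of other types, such as multigrid methods, may be faster.
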